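# Sliding Windows and Finite-State Machines for Noisy Individual Sequences and Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—An individual array of dimension $d$ is observed through a known memoryless channel, and a decision is required at each site after all observations have been seen. We ask whether sliding-window rules can match finite-state machines that sweep the data repeatedly or minimize a Markov field energy globally. They can, uniformly over all arrays, when $d\le2$, and in general they cannot when $d\ge3$. For machines with $M$ states per unit of boundary, the window radius $k$ needed for a fixed small excess loss satisfies $k=O(\ln^2M)$ on the line and $\ln\ln k=O(\ln^2M)$ in the plane. Both orders are sharp for the erasure channel. It follows that the discrete universal denoiser matches every such machine on every sequence and image. It also follows that stationary hidden Markov fields in the plane are conditionally mixing, with a Bayes risk that is continuous in the channel.**

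***Index Terms*—Compound decision problem, universal denoising, individual sequences, finite-state machines, Markov random fields, Imry–Ma phenomenon.**

## I. Introduction

In the compound decision problem of Robbins [17], fixed but unknown letters $x_i$ are seen through a memoryless channel. The observer examines all the outputs, picks a decision $b_i$ for each $i$, and pays the average of a loss $l(b_i,x_i)$. Removing noise from a text or an image is the standard example. Since nothing is assumed about $x$, a scheme must be judged against a reference class, and a universality theorem is only as strong as that class.

For sequential decisions from noiseless data, Merhav and Feder [10] showed that windows are a sufficient class. On every sequence, a rule that reads the last $O(\ln M)$ letters is nearly as good as the best machine with $M$ states. This extends the viewpoint of Ziv and Lempel [20] to general losses. A counterpart for causal filtering of noisy data was obtained in [15].

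In the original noncausal problem, windows have long been the reference class as well, from the extended compound decision problem [7] to the discrete universal denoiser (DUDE) [19] and its version for images [14]. Yet many denoisers have unbounded range. Examples are forward and backward automata, the Viterbi algorithm, and maximum *a posteriori* restoration under a Markov field prior [6]. We ask whether these can do better than all windows.

The argument of [10] does not answer this question. It uses the chain rule to spread the information held by a state over many letters, and two-sided contexts obey no such rule. For instance, one parity bit determines every letter of a binary block from the other letters.

The answer depends on the dimension. For a fixed small excess loss, it is as follows.

| Dimension | Window radius $k$ needed against all $M$-state machines |
|---|---|
| $d=1$ | $k=\Theta(\ln^2M)$ |
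| $d=2$ | $\ln\ln k=\Theta(\ln^2M)$ |
| $d\ge3$ | no $k$ suffices once $M$ exceeds a constant |

Here the size of a machine is measured by the states that cross the boundary of a cube. The upper bounds (Section III) hold for a wide class of channels and all bounded losses. The lower bounds (Section IV) are proved for the erasure channel. In three dimensions, the winning machine can even be one fixed nearest-neighbor energy minimizer. Section V treats Gaussian noise.

The role of the dimension can be seen by counting. A machine brings about $q^{d-1}\ln M$ nats into a cube of side $q$, while the information delivered by the channel inside the cube fluctuates by about $q^{d/2}$. The same comparison underlies the prediction of Imry and Ma [8] for disordered magnets, proved by Aizenman and Wehr [1] and made quantitative by Chatterjee [4] and by Dario, Harel, and Peled [5]. In the plane the two quantities have the same order, so the boundary never becomes negligible.

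We borrow from these works the idea of exploiting a rare fluctuation at each of many scales. Their theorems concern spatial averages in Gibbs measures with independent disorder. Here there is no Gibbs measure and the array is arbitrary. We show that if a machine beats the best block rule at one scale, then the best block rule improves by a fixed amount at a larger scale. This can happen only a bounded number of times.

The closest work in denoising is that of Ordentlich [13], who combined any two denoisers for the binary symmetric channel by adding a little noise before estimating their losses. Our preliminary lemmas adapt this idea and the sample splitting of Nemirovski [12]. On the probabilistic side, we obtain the stationary case of a conjecture of Rebeschini and van Handel [16] on conditional mixing.

## II. Block Rules

The input alphabet $\mathcal X$, the output alphabet $\mathcal Y$, and the decision set $\mathcal B$ are finite, and $0\le l\le1$. For patterns $b$ and $x$ on the same sites, $L(b,x)$ is the average of $l(b_i,x_i)$. Expectation under the channel $W(y|x)$ is denoted by $E$. The letter $C$ denotes constants that depend only on $W$ and the dimension, and it may change from line to line.

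Let $T(y)=\{x:W(y|x)>0\}$, which we may assume nonempty. Write $y'\preceq y$ if $T(y')\subseteq T(y)$.

*Assumption A:* For every $y$, the functions $W(y'|\cdot)$ with $y'\preceq y$ span all real functions on $T(y)$.

This holds for every strictly positive channel with linearly independent rows, for nondegenerate erasure and Z channels, for noiseless channels, and for products of such channels. It implies that the columns of $W$ span $\mathbb R^{\mathcal X}$.

The first lemma says that a slightly better channel allows the observer to select a good pattern from a list.

*Lemma 1:* Under Assumption A, there are $\tau_0\in(0,1]$ and channels $W_\tau$, $0<\tau\le\tau_0$, with expectations $E^\tau$, that have the following properties on $m$ sites.

(a) For every $x\in\mathcal X^m$ and every function $Z$ of the outputs with values in $[0,1]$,

$$|E^\tau Z-EZ|\le C\tau\sqrt m,\qquad EZ\ge e^{-Cm\tau^2}(E^\tau Z)^2. \tag{1}$$

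(b) Assign to each $y\in\mathcal Y^m$ a nonempty list $\mathcal L(y)\subseteq\mathcal B^m$ of size at most $N$. There is a randomized rule $G$ such that, for every $x$,

$$E^\tau L(G(Y),x)\le E\min_{b\in\mathcal L(Y)}L(b,x)+C\sqrt{\frac{\ln 2N}{m\tau}}. \tag{2}$$

*Proof:* Consider the following operation on a letter $y'$. For each $y\succeq y'$, including $y'$ itself, mark the site and output $y$ with probability $\tau$. With the remaining probability, output $y'$ unmarked. The transition matrix is $I+\tau Q$, where the rows of $Q$ sum to zero and $Q(y',y)=0$ unless $y'\preceq y$. Put

$$W_\tau=W(I+\tau Q)^{-1}=\sum_{a\ge0}(-\tau)^aWQ^a .$$

Since $\preceq$ is transitive, $W_\tau$ vanishes wherever $W$ does. Its rows sum to one, and $W_\tau=W+O(\tau)$. For small $\tau$ it is therefore a channel with the same support as $W$.

The likelihood ratio of $W_\tau$ to $W$ has second moment at most $1+C\tau^2$ on one site, and hence at most $e^{Cm\tau^2}$ on $m$ sites. The Cauchy–Schwarz inequality gives $(E^\tau Z)^2\le e^{Cm\tau^2}EZ$ and $|E^\tau Z-EZ|^2\le\min\{1,e^{Cm\tau^2}-1\}$. This proves (a).

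For (b), let $Y'$ be the output of $W_\tau$. The rule $G$ applies the marking operation independently at every site. The result $Y$ is distributed as the output of $W$. Spanning is stable under small perturbations, so by Assumption A there are numbers $|\theta(b,y,y')|\le C$ with

$$\sum_{y'\preceq y}W_\tau(y'|x)\,\theta(b,y,y')=W(y|x)\,l(b,x),\qquad x\in T(y).$$

Set $\hat l_i(b)=\theta(b,Y_i,Y_i')/\tau$ at marked sites and $\hat l_i(b)=0$ elsewhere.

Given $Y_i=y$, the probability that site $i$ is marked and has $Y_i'=y'\preceq y$ is $\tau W_\tau(y'|x_i)/W(y|x_i)$. Thus, conditionally on $Y$, the variables $\hat l_i(b_i)$ are independent with means $l(b_i,x_i)$. Their magnitudes and variances are at most $C/\tau$, and the list $\mathcal L(Y)$ is fixed.

Bernstein's maximal inequality [3] states that for $N$ averages, each of $m$ independent centered variables with magnitudes at most $a$ and variances at most $v$, the expected largest absolute value is at most $\sqrt{2v\ln(2N)/m}+a\ln(2N)/m$. Let $G$ output the member of $\mathcal L(Y)$ that minimizes $\sum_i\hat l_i(b_i)$. Its expected excess over the best member is at most $C(\sqrt z+z)$, where $z=\ln(2N)/(m\tau)$. The excess is also at most one, and (2) follows. □

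*Lemma 2:* For lists as in Lemma 1, some randomized rule $G$ satisfies, for every $x$,

$$EL(G(Y),x)\le E\min_{b\in\mathcal L(Y)}L(b,x)+C\left(\frac{\ln2N}{\sqrt m}\right)^{1/3}. \tag{3}$$

*Proof:* We may assume that $\gamma=\ln(2N)/\sqrt m\le1$. Combine (1) and (2) with $\tau=\tau_0\gamma^{1/3}/\sqrt m$. □

For machines in the plane, $\ln N$ will equal $\sqrt m\ln M$, and (3) is then vacuous at every block size. The second inequality in (1) will let us pass this barrier.

## III. Finite-State Machines

Let $V_n=\{0,\dots,n-1\}^d$, where for convenience $n$ is a power of two. The *cubes of level $j$* are the cells of the partition of $V_n$ into cubes of side $2^j$. Patterns on different cubes are compared by translation.

A map $\phi:\mathcal Y^{V_n}\to\mathcal B^{V_n}$ is called an *$M$-state machine*, $M\ge2$, if there are lists $\mathcal L_j(\cdot)$ such that

$$\phi(y)_\Lambda\in\mathcal L_j(y_\Lambda),\qquad |\mathcal L_j(y_\Lambda)|\le M^{2^{j(d-1)}} \tag{4}$$

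for every $y$, every $j$, and every cube $\Lambda$ of level $j$. Thus everything outside a cube, together with its position, acts on the decisions inside through at most $M$ states per unit of boundary. The definition includes the following schemes, in which $\mathcal S$ is a finite set of states.

1) *Sweeps.* The machine makes $P$ passes, each with a chosen direction along every axis. The state at a site is a fixed function of its observation, its states in earlier passes, and the states of its $d$ preceding neighbors. The decision is a function of the observation and the last state. The states entering a cube determine all decisions inside it, so $M=|\mathcal S|^{dP}$ suffices.

2) *Energy minimizers.* The machine finds the lexicographically first $s\in\mathcal S^{V_n}$ that minimizes

$$\sum_i\psi(s_i,y_i)+\sum_{i}\sum_{\mu=1}^d\psi_\mu(s_i,s_{i+e_\mu}), \tag{5}$$

with terms leaving $V_n$ omitted, and outputs $b_i=f(s_i,y_i)$. Given the states adjacent to a cube, the restriction of $s$ to the cube is the first conditional minimizer. Hence $M=(|\mathcal S|+1)^{2d}$ suffices.

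3) *Window rules.* A rule of radius $k$ applies one function, at every site $i$, to the observations at the sites $i'$ with $\|i'-i\|_\infty\le k$. Sites outside $V_n$ read as blanks. Here $M=(|\mathcal Y|+1)^{(2k+1)^d}$ suffices.

For $x\in\mathcal X^{V_n}$, let $u_M(x)$ be the least value of $EL(\phi(Y),x)$ over all $M$-state machines, and let $w_k(x)$ be the least value over window rules of radius $k$. Both minimizers may be chosen with knowledge of $x$.

*Theorem 1:* Let Assumption A hold, let $0<\epsilon<1$, and suppose that

$$k\ge\begin{cases}C\epsilon^{-7}\ln^2M,&d=1,\\[2pt] \exp\exp\big(C\epsilon^{-4}\ln^2M\big),&d=2.\end{cases} \tag{6}$$

Then for every $n$ and every $x\in\mathcal X^{V_n}$,

$$w_k(x)\le u_M(x)+\epsilon+\frac{2dk}{n}. \tag{7}$$

This theorem, and the other results of Sections III and IV, are proved in the Appendix.

For an infinite array $x$, with restriction $x^n$ to $V_n$, put

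$$u_\infty(x)=\lim_{M\to\infty}\limsup_{n\to\infty}u_M(x^n),\qquad w_\infty(x)=\lim_{k\to\infty}\limsup_{n\to\infty}w_k(x^n).$$

*Corollary 1:* Under Assumption A, if $d\le2$ then $u_\infty(x)=w_\infty(x)$ for every $x$. The DUDE with radius $k_n\to\infty$ and $k_n^d=o(\ln n)$ has limiting expected loss at most $u_\infty(x)$ for every $x$.

### Markov Random Fields

Let $S$ be a stationary field on $\mathbb Z^d$ with values in $\mathcal S$, where $|\mathcal S|\ge2$. Suppose that its conditional law on each finite set, given the rest, depends only on the adjacent states. Forbidden configurations are allowed, and no mixing is assumed. Let $X_i=f(S_i)$, and let $Y$ be the channel output.

Consider the least expected loss at the origin for three observers. It is $U_k$ for one who sees $Y$ in the window of radius $k$, and $U$ for one who sees all of $Y$. It is $U_k^{\rm out}$ for one who sees all of $Y$ and also the hidden states outside the window.

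*Theorem 2:* Let $d\le2$, let Assumption A hold, and let $k$ satisfy (6) with $M=|\mathcal S|^{2d}$. Then

$$U_k^{\rm out}\le U\le U_k\le U_k^{\rm out}+\epsilon. \tag{8}$$

Moreover, $U$ is continuous, as a function of the channel, at every channel that satisfies Assumption A.

So one radius serves all fields with a given number of states, whatever their interactions. Now take $l(b,x)=(b-1_A(x))^2$ and let $\mathcal B$ run through increasingly fine grids in $[0,1]$. Since (6) does not depend on $\mathcal B$, we get

$$E\Big[\Pr\{X_0\in A\mid Y,\ (S_i)_{\|i\|_\infty>k}\}-\Pr\{X_0\in A\mid Y\}\Big]^2\le\epsilon. \tag{9}$$

Grouping sites into blocks preserves stationarity, the Markov property, and Assumption A. The left side of (9) therefore tends to zero for every event that depends on finitely many $X_i$.

For $X=S$, this property is called *conditional mixing*. Rebeschini and van Handel [16] conjectured it for mixing binary Markov fields in the plane observed through a binary symmetric channel. Inequality (9) proves it for stationary fields. The mixing hypothesis is needed only at crossover probability $1/2$, where it is the conclusion itself.

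## IV. Limitations of Window Rules

*Theorem 3:* Consider the binary erasure channel with erasure probability $1/2$ and the Hamming loss. There are constants $c>0$ and $M_0$ with the following property. Let $M\ge M_0$, and let

$$k\le c\ln^2M\ \ (d=1),\qquad k\le\exp\exp(c\ln^2M)\ \ (d=2),\qquad k<\infty\ \ (d\ge3).$$

Then for all large $n$, some array $x$ has $u_M(x)\le1/16$ and $w_k(x)\ge3/16$.

The dependence on $M$ in (6) is thus the true one for the class (4). Narrower classes may admit shorter windows, and we make no claim about the powers of $\epsilon$. The failure in three dimensions, however, already occurs for energy minimizers.

*Theorem 4:* Let $d=3$. Each letter consists of a bit and a label from a suitable finite set. The channel erases the bit with probability $1/2$ and delivers the label intact, and the loss is the Hamming loss on the bit. There are a single minimizer of the form (5) and an infinite array $x$ such that the minimizer has expected loss at most $1/16$ for all large $n$, whereas $w_\infty(x)\ge3/16$.

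This channel satisfies Assumption A, so the equality in Corollary 1 is false for $d=3$. We do not know whether sweeps alone can produce such a gap.

The gap marks a discontinuity in the noise level. For fixed $\tau$, the error in (2) for the lists (4) tends to zero as $j\to\infty$. Step 1 of the proof of Theorem 1, applied to $W_\tau$, then gives in every dimension

$$w_\infty(x;W_\tau)\le u_\infty(x;W)\le w_\infty(x;W).$$

For erasure and binary symmetric channels, $W_\tau$ is a less noisy member of the same family, and $w_\infty$ is monotone in the noise level. For a given array, machines can therefore win only at the at most countably many levels where $w_\infty$ jumps. In dimensions one and two they cannot win even there.

## V. Gaussian Noise

*Theorem 5:* Theorem 1 also holds when $\mathcal X=\mathcal B=[0,1]$, $l(b,x)=(b-x)^2$, and the channel adds Gaussian noise of known variance $v>0$. Rules and lists are assumed measurable.

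*Proof:* The proof of Theorem 1 uses the channel only through Lemma 1, so we verify that lemma. For $\tau\le1/2$, let $W_\tau$ add noise of variance $(1-\tau)v$. Its likelihood ratio has second moment $(1-\tau^2)^{-1/2}$ per site, which gives (1).

Given the output $Y'$ of $W_\tau$, draw independent $\xi_i\sim N(0,v)$ and form

$$Y=Y'+\sqrt\tau\,\xi,\qquad Y''=Y'-(1-\tau)\xi/\sqrt\tau .$$

These vectors are independent. The first is an output of $W$, and $Y_i''$ has mean $x_i$ and variance at most $v/\tau$. Choose $b\in\mathcal L(Y)$ to minimize $m^{-1}\sum_i(b_i^2-2b_iY_i'')$. Given $Y$, this criterion equals $L(b,x)$, up to a term independent of $b$, plus a centered Gaussian variable of variance at most $4v/(m\tau)$. The expected largest magnitude of $N$ such variables is at most $\sqrt{8v\ln(2N)/(m\tau)}$, which gives (2). □

## Appendix

We use the bounded differences inequality [3]: if $Z$ is a function of $m$ independent variables, and changing any one of them changes $Z$ by at most $c$, then $\Pr\{|Z-EZ|>t\}\le2e^{-2t^2/(mc^2)}$.

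### Proof of Theorem 1

We prove a slightly stronger statement. Let $X$ be any random array on $V_n$. Write $\bar E$ for expectation over $X$, the channel, and a uniformly chosen cube $\Lambda$ of the level in question. Write $\bar E^\tau$ when the channel is $W_\tau$. Suppose that lists of the sizes in (4) satisfy

$$\bar E\min_{b\in\mathcal L_j(Y_\Lambda)}L(b,X_\Lambda)\le\rho\qquad\text{whenever }2^j\le k. \tag{A.1}$$

We claim that some window rule of radius $k$ has expected loss at most $\rho+\epsilon+2dk/n$. The theorem is the case $X=x$, $\rho=u_M(x)$. We may assume $k\le n$.

Abbreviate $L(F(Y_\Lambda),X_\Lambda)$ to $L(F)$, and let

$$R_j=\min_F\bar EL(F),$$

where one rule $F$ is used on all cubes of level $j$. Randomization does not lower this minimum, because the random choices can be fixed at their best value.

*Step 1: From blocks to windows.* We show, in any dimension, that if $q=2^j\ge\epsilon^{-6}$ and $k\ge C_0q/\epsilon$ for a suitable constant $C_0$, then some window rule of radius $k$ has expected loss at most

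$$R_j+\epsilon/2+2dk/n. \tag{A.2}$$

Let $F$ attain $R_j$, and let $\Phi$ be the scheme that applies $F$ to every cube of level $j$. On a cube of side $k$, consider the $q^d$ translates of the grid of mesh $q$. Each defines a rule that applies $F$ to complete cells and makes a fixed decision elsewhere.

Wherever the cube lies in $V_n$, one of these rules agrees with $\Phi$ on all but a fraction $2dq/k$ of its sites. Lemma 2 gives a single rule $G$ whose expected loss, on each such cube, exceeds that of $\Phi$ by at most

$$\frac{2dq}{k}+C\left(\frac{\ln(2q^d)}{\sqrt k}\right)^{1/3}.$$

Since $\ln(2q^d)\le Cq^{1/12}$, the quantity in parentheses is at most $CC_0^{-1/2}\epsilon^3$. The excess is thus at most $\epsilon/2$ for large $C_0$.

At each site, apply $G$ to a uniformly chosen cube of side $k$ containing that site, and keep the decision at that site. This is a randomized window rule. The chosen cube can leave $V_n$ only for a fraction $2dk/n$ of the sites. Averaging over the cubes inside $V_n$ gives the bound (A.2). The expected loss is unchanged if all sites share the same offset and the same random choices in $G$. Fixing these at their best values gives a deterministic window rule.

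It remains to find a suitable level with $R_j\le\rho+\epsilon/2$.

*Step 2: The line.* The lists have size at most $M$. By Lemma 2 and (A.1), $R_j\le\rho+\epsilon/2$ at the first level with $2^j\ge C\epsilon^{-6}\ln^2M$. Step 1 completes the proof for $d=1$.

*Step 3: The plane.* Put $K=C_1\epsilon^{-2}\ln M$, where $C_1\ge2$ is a large constant. Let $p$ be the least positive integer with $CK2^{-p}\le\epsilon/8$, and let $\eta=\epsilon^2e^{-CK^2}/32$. In both definitions, $C$ is the constant in (1).

Let $j_0$ be the least integer with $2^{j_0}\ge\max\{K/\tau_0,\ \epsilon^{-6},\ (C'/\eta)^3\}$, where $C'$ is the constant in (3). We claim that for $j\ge j_0$ and $2^{j+p}\le k$,

$$R_j>\rho+\epsilon/2\quad\Longrightarrow\quad R_{j+p}\le R_j-\eta. \tag{A.3}$$

Work on cubes of side $q=2^{j+p}$, with $m=q^2$ and $\tau=K/q\le\tau_0$. Their lists satisfy $\ln2N\le2q\ln M$. The error in (2) is therefore at most $C\sqrt{2\ln M/K}$, which is at most $\epsilon/8$ for large $C_1$. After fixing its random choices, we obtain a deterministic rule $G$ with

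$$\bar E^\tau L(G)\le\rho+\epsilon/8. \tag{A.4}$$

Let $F$ apply the optimal rule of level $j$ to each subcube of level $j$, so that $\bar EL(F)=R_j$. Apply the first inequality in (1) *to each subcube separately*. This gives

$$\bar E^\tau L(F)\ge R_j-C\tau2^j\ge R_j-\epsilon/8. \tag{A.5}$$

Put $Z=\max\{L(F)-L(G),0\}$. If $R_j>\rho+\epsilon/2$, then (A.4) and (A.5) give $\bar E^\tau Z\ge\epsilon/4$. Since $m\tau^2=K^2$, the second inequality in (1) and Jensen's inequality yield

$$\bar EZ\ge e^{-CK^2}(\epsilon/4)^2=2\eta .$$

Under the true channel we thus have $\bar E\min\{L(F),L(G)\}\le R_j-2\eta$. Now apply Lemma 2 to the two-element lists $\{F(y),G(y)\}$. It follows that

$$R_{j+p}\le R_j-2\eta+C'q^{-1/3}\le R_j-\eta,$$

which proves (A.3).

The decrement $\eta$ does not depend on $j$, and $0\le R_j\le1$. Hence $R_j\le\rho+\epsilon/2$ for some $j$ between $j_0$ and $j_1=j_0+p\lceil1/\eta\rceil$, provided $2^{j_1}\le k$. Since $K\ge\epsilon^{-2}$, we have $j_1\le e^{CK^2}$. Condition (6) ensures that $k\ge C_02^{j_1}/\epsilon$, and Step 1 completes the proof. □

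### Proof of Corollary 1

Window rules are machines, so $u_\infty\le w_\infty$. Theorem 1 gives the reverse inequality.

The remaining claim follows from the known guarantee of the DUDE [19], which we recall in the form used in [11]. For each map $\alpha:\mathcal Y\to\mathcal B$, choose $|\tilde l(\alpha,y)|\le C$ with

$$\sum_yW(y|x)\tilde l(\alpha,y)=\sum_yW(y|x)l(\alpha(y),x)\qquad\text{for all }x.$$

For a window rule, let $\alpha_i$ be the map obtained by fixing all entries of the window at $i$ except its center. The DUDE uses the rule that minimizes $n^{-d}\sum_i\tilde l(\alpha_i,Y_i)$.

For a fixed rule, this estimate has the same mean as the true loss, because $\alpha_i$ is independent of $Y_i$. Both have bounded differences $C\nu n^{-d}$, where $\nu=(2k+1)^d$. A union bound over all window rules shows that the expected loss of the DUDE is at most

$$w_k(x^n)+C\nu\sqrt{(|\mathcal Y|+1)^\nu\ln(2|\mathcal B|)/n^d}.$$

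The second term tends to zero for $k=k_n$. □

### Proof of Theorem 2

Only the last inequality in (8) needs proof. Let $\Lambda$ have side $2^j\le k$. For each pattern of states adjacent to $\Lambda$, put into $\mathcal L_j(y)$ the array of sitewise Bayes decisions given that pattern and $Y_\Lambda=y$. These lists have the sizes in (4), and by stationarity they do not depend on the position of $\Lambda$.

By the Markov property, the entry indexed by the true pattern is optimal given all of $Y$ and all states outside $\Lambda$. The window of each site of $\Lambda$ contains $\Lambda$, so this entry has expected loss at most $U_k^{\rm out}$. Thus (A.1) holds with $\rho=U_k^{\rm out}$. Every window rule on $V_n$ has expected loss at least $U_k-2dk/n$, and letting $n\to\infty$ gives (8).

The inequalities $U_k^{\rm out}\le U\le U_k$ hold for all channels. Both bounds are minima of finitely many polynomials in the channel entries, the lower one by the Markov property. They are therefore continuous. At a channel satisfying Assumption A, (8) makes them arbitrarily close, so $U$ is continuous there. □

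### Proof of Theorem 3

We build a multilevel code, in the manner of generalized concatenation [2], that stays just short of being decodable at every scale. All linear algebra is over $\mathbb F_2$.

*The code.* Fix positive integers $\sigma_1,\sigma_2,\dots$ and put $t_j=4\sigma_j$. We define a linear code $\mathcal C_j$ on a cube of level $j$, together with a linear *digest* $h_j$ of its words. Let $\mathcal C_0=\mathbb F_2$, and let $h_0$ be the identity. For $v\in\mathcal C_{j-1}^{2^d}$, let $g_j(v)$ be the concatenation of the digests of its $2^d$ parts. Set

$$\mathcal C_j=\{v\in\mathcal C_{j-1}^{2^d}:A_jg_j(v)=0\},\qquad h_j(v)=B_jg_j(v),$$

where $A_j$ and $B_j$ are Toeplitz matrices with $r_j$ and $t_j$ rows, chosen as follows.

Erase each site independently with probability $1/2$. Let $\mathcal N_j$ consist of the words of $\mathcal C_{j-1}^{2^d}$ that vanish at all unerased sites. Put $H_j=g_j(\mathcal N_j)$, $D_j=\dim H_j$, and

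$$r_j=\max\{0,\lfloor ED_j\rfloor-2\sigma_j\}.$$

Changing the status of one site changes $D_j$ by at most one. So, except with probability $2\exp(-2\sigma_j^22^{-jd})$,

$$r_j+t_j\ge D_j+\sigma_j,\qquad\text{and}\qquad D_j\ge r_j+\sigma_j\ \text{ if }r_j>0. \tag{A.6}$$

Call the cube *ambiguous* if $(A_j,B_j)$ is not injective on $H_j$. Call a site *free at level $j$* if some word of $\mathcal C_j$ that vanishes at all unerased sites has a one there. At level $0$, a site is free exactly when it is erased.

Draw $A_j$ and $B_j$ independently and uniformly. A uniform Toeplitz matrix maps each nonzero vector to a uniform vector. Fix an erasure pattern satisfying (A.6). By a union bound, the cube is ambiguous with probability at most $2^{-\sigma_j}$.

Suppose next that site $i$ is free at level $j-1$, so that some $v\in\mathcal N_j$ has $v_i=1$. If $r_j=0$, the site remains free. Otherwise, let $H'=g_j(\{v'\in\mathcal N_j:v_i'=0\})$, which has dimension at least $D_j-1$. If $A_j$ maps $H'$ onto $\mathbb F_2^{r_j}$, we can add a suitable $v'$ to $v$, and again the site remains free.

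Put $\kappa=|H'|2^{-r_j}\ge2^{\sigma_j-1}$. The size of $H'\cap\ker A_j$ is always at least $\kappa$, has mean at most $\kappa+1$, and is at least $2\kappa$ when the map is not onto. By Markov's inequality, the last event has probability at most $1/\kappa\le2^{1-\sigma_j}$.

Let $\beta_j$ be the probability of ambiguity plus the expected fraction of sites that are free at level $j-1$ but not at level $j$. By averaging, we can fix $A_j$ and $B_j$ so that

$$\beta_j\le4\exp(-2\sigma_j^22^{-jd})+3\cdot2^{-\sigma_j}. \tag{A.7}$$

*The array.* Suppose that $\sum_{j=1}^J\beta_j\le1/32$. Choose a level $J'>J$ so large that, with probability at least $31/32$, a cube of level $J'$ contains a cube of level $J$ with no erasures. Call the cubes of level $J'$ *clusters*.

In each cluster, write the same word of $\mathcal C_J$ on all cubes of level $J$. Use every word of $\mathcal C_J$ in equally many clusters. This is possible for all large $n$, since $|\mathcal C_J|$ is a power of two.

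*Window rules.* Averaged over clusters, the word is uniform on $\mathcal C_J$. Given the observations on a cube of level $J$, the bit at a site that is free at level $J$ is then uniform. Any window rule errs there with probability $1/2$ if the window lies inside the cube. For $k\le2^J/(32d)$, it follows that

$$w_k(x)\ge\frac12\left(\frac12-\frac1{32}-\frac{2dk}{2^J}\right)\ge\frac{13}{64}>\frac3{16}. \tag{A.8}$$

*The machine.* Call a pattern on a cluster *admissible* if it agrees with the unerased bits and its cubes of level $J$ carry words of $\mathcal C_J$ with a common digest. The machine outputs the lexicographically first admissible pattern, or zeros if there is none.

Suppose that some cube of level $J$ in the cluster has no erasures. Then every admissible pattern has the correct common digest. Its difference $v$ from the truth, on any cube of level $J$, satisfies $g_J(v)\in H_J$ and $A_Jg_J(v)=B_Jg_J(v)=0$. Unless that cube is ambiguous, all parts of $v$ have digest zero.

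Repeating this argument down the levels, we find that a bit is correct unless one of the cubes containing it is ambiguous. Any choice of an admissible pattern therefore has expected loss at most $1/32+\sum_{j=1}^J\beta_j\le1/16$.

For $1\le j\le J$, replacing a word of $\mathcal C_j$ by another with the same digest affects no higher constraint. The output on a cube of level $j$ is thus determined by its observations and its digest, or else is zero. Its list has size at most $2^{t_j}+1$. The sizes are at most $2^{t_J}+1$ for $J<j\le J'$, one for $j>J'$, and two for $j=0$.

*The parameters.* Take $\sigma_j=\lambda2^{j(d-1)}$ with $\lambda=\lfloor\frac15\log_2M\rfloor$. Then (4) holds, and (A.7) becomes

$$\beta_j\le4\exp\big(-2\lambda^22^{j(d-2)}\big)+3\cdot2^{-\lambda2^{j(d-1)}}.$$

For large $\lambda$, the sum up to $J$ is at most $1/32$ in each of the following cases:

- $d=1$ and $J=\lfloor\log_2(\lambda^2/3)\rfloor$;
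- $d=2$ and $J=\lfloor e^{\lambda^2}\rfloor$;
- $d\ge3$ and $J$ is arbitrary.

The condition $k\le2^J/(32d)$ gives the three ranges in the theorem. □

### Proof of Theorem 4

Use the preceding construction with $d=3$ and $\sigma_j=\lambda\lceil2^{7j/4}\rceil$. By (A.7), $\sum_{j\ge1}\beta_j\le1/32$ for a large absolute constant $\lambda$. We shall express admissibility by a circuit with boundedly many wires at each site, uniformly in $J$. The routing follows the idea of Kolmogorov and Barzdin [9].

*The circuit.* The matrices $A_j$ and $B_j$ have $O(2^{7j/4})$ rows and columns. A Toeplitz matrix acts by polynomial multiplication, and polynomials of degree $t$ over $\mathbb F_2$ can be multiplied with $O(t\log t\log\log t)$ gates [18]. Hence a circuit $\Gamma_j$ with $O(2^{9j/5})$ gates, of bounded fan-in and fan-out, reads eight digests, tests $A_jg_j=0$, and outputs $h_j$.

Give each cube of level $j\le J$ a copy of $\Gamma_j$. Call a wire *of level $j$* if it ends in such a copy.

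*The layout.* Let $a_j=\lfloor j/20\rfloor$. Place the gates of $\Gamma_j$ independently in $\{0,\dots,2^j-1\}^3$, with each coordinate an independent uniform odd multiple of $2^{a_j}$. There are at least $2^{19j/20-1}$ such multiples. Use the same placement in every cube of level $j$.

Route a wire from $u$ to $v$ along the three lines $(\cdot,u_2,u_3)$, $(v_1,\cdot,u_3)$, and $(v_1,v_2,\cdot)$. It stays inside its cube. For $j\ge2$, each of these lines is specified by two independent random coordinates. A given wire of level $j$ therefore uses a given line with probability $O(2^{-19j/10})$.

Each gate position affects boundedly many wires of level $j$ in a cube. These wires can thus be split into boundedly many classes, each consisting of independent wires. The probability that some line carries 30 wires of one class is

$$O\!\left(4^j\big(2^{9j/5}\,2^{-19j/10}\big)^{30}\right)=O(2^{-j}).$$

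The same bound holds for the probability that some line contains 30 gates of $\Gamma_j$. These bounds are summable, so one placement avoids both events at all levels above some constant. The lower levels have boundedly many gates and wires per cube.

Every point on a wire of level $j\ge2$ has a coordinate that is an odd multiple of $2^{a_j}$ or of $2^{a_{j-1}}$. A site therefore meets wires of only boundedly many levels, and the same is true of gates.

Finally, enforce the common digest by straight wires that join corresponding output gates in adjacent cubes of level $J$ within a cluster. Each line contains boundedly many gates of $\Gamma_J$, so the load at every site remains bounded.

*The energy.* Let the label of a site describe its gates and the connections among the numbered wires on its six edges. Let its state consist of its data bit and the values on these gates and wires. Both range over finite sets independent of $J$.

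In (5), let $\psi$ be zero if the state obeys the label and agrees with the bit when that is unerased, and one otherwise. Let $\psi_\mu$ be zero if the two states agree on their common edge, and one otherwise. The true array gives energy zero. The data bits of any minimizer are therefore admissible in every cluster, and their expected loss is at most $1/16$. The labels do not depend on the codewords, so (A.8) remains valid.

*The infinite array.* Choose increasing powers of two $n_J$, with $n_J/n_{J+1}\to0$, such that the labeled array with parameter $J$ exists on $V_{n_J}$. Fill $V_{n_1}$ with the first array, and fill $V_{n_{J+1}}\setminus V_{n_J}$ with translates of the $J$th.

Every $V_n$ with $n\ge n_1$ is a union of whole clusters, so the minimizer has expected loss at most $1/16$ on it. For each fixed $k$, (A.8) gives $\liminf_Jw_k(x^{n_{J+1}})\ge13/64$. Hence $w_\infty(x)\ge3/16$. □
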